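# A Simple Proof of the Version Entropy Bound for Bilevel Architecture Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilevel optimization is a standard formulation of neural architecture search (NAS), and Khodak et al. (2020) bounded its excess risk in terms of the *version entropy*, a log-covering number of the inner minimizers. We give a short proof of their theorem from first principles. Rounding losses downward turns each way of selecting a bad hypothesis into a sum having the wrong sign, and the probability of a wrong sign is bounded using only the AM–GM and Markov inequalities. The proof needs no uniform convergence theorem, no Hoeffding lemma, and no optimization of a Chernoff parameter, and it gives smaller constants than the original. We also determine exactly which Lipschitz constants the original statement allows.

## 1. Introduction

Many NAS methods fit weights on a training set and choose among the results on a validation set. The main theorem of Khodak et al. (2020) explains the statistical benefit: the validation stage pays only for the complexity of the hypotheses that training can return. Later analyses of this procedure include those of Oymak et al. (2021), for continuous search spaces, and Bao et al. (2021), via stability.

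We show that the theorem reduces to an especially easy tail bound, on the probability that a sum of $[-1,1]$-valued variables with positive means is nonpositive. Appendix A.2 proves both this bound and the reduction.

### 1.1 Background

Let $\mathcal C$ be a finite set of configurations, $\mathcal W\subset\mathbb R^d$ a set of weights, and $H=\{h_{w,c}:w\in\mathcal W,c\in\mathcal C\}$ a class of maps from $\mathcal X$ to a metric space $(\mathcal Y',\rho)$. Fix a loss $\ell:\mathcal Y'\times\mathcal Y\to[0,B]$ and $\delta\in(0,1)$. The training and validation sets $T,V$ are independent i.i.d. samples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. We write $\ell_{\mathcal D}(h)$ for the expected loss of $h$ and $\ell_V(h)$ for its average loss on $V$. For a training objective $\mathcal L_T$, the bilevel problem is

$$\min_{w\in\mathcal W,\,c\in\mathcal C}\ \ell_V(h_{w,c})\qquad\text{s.t.}\qquad w\in\arg\min_{w'\in\mathcal W}\mathcal L_T(w',c).\tag{1}$$

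Theorem 3.1 of Khodak et al. (2020) states that, with probability $1-3\delta$, a solution $\hat h$ satisfies

$$\ell_{\mathcal D}(\hat h)\le\min_{h\in H}\ell_{\mathcal D}(h)+\varepsilon^*(|T|,\delta)+\inf_{\varepsilon>0}\left\{3\varepsilon+\frac{3B}{2}\sqrt{\frac2{|V|}\left(\Lambda(H,\varepsilon,T)+\log\frac1\delta\right)}\right\}.\tag{2}$$

Here $\Lambda$ is the version entropy and $\varepsilon^*$ is the excess risk of training the best configuration; both are defined in Section 3.

### 1.2 Limitations and Questions

The original proof splits the excess risk into four terms. It bounds one by a quoted uniform convergence theorem and another by Hoeffding's inequality.

The shortest alternative we know is the standard one of comparing each hypothesis directly with a fixed good one (see, e.g., Mehta and Williamson, 2014, Section 2.4). One replaces each hypothesis by the center of its ball in a cover, applies Hoeffding's inequality to the loss differences, and takes a union bound. This gives the same constants as ours, but the analytic work remains inside Hoeffding's inequality. Its usual proof bounds a moment generating function by convexity, estimates the logarithm of that bound by a second-order Taylor expansion, and optimizes a parameter. Mulzer (2018) surveys other proofs of such tail bounds.

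Is that work necessary here? We show that it is not. Our reduction is about as long as the standard one, but it ends at an inequality whose entire proof takes a few lines.

A separate issue concerns the statement itself. The printed theorem asks only that the loss be bounded. Its proof invokes a result for $L$-Lipschitz losses (Khodak et al., 2020, Theorem A.1) whose conclusion omits $L$, so a normalization such as $L=1$ is implicit. We prove a bound for every bounded loss, recover (2) for all $L\le 3/2$, and show that (2) can fail for every larger $L$.

## 2. Sign Errors: A Simple Tool for Understanding Validation

Validation errs when a hypothesis that is worse than a competitor in expectation looks at least as good on the sample. The sum of their loss differences then has the wrong sign.

**Lemma 2.1** *Let $0<t<1$, and let $U_1,\dots,U_n\in[-1,1]$ be independent with $\mathbb EU_i\ge t$. Then*

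$$\Pr\left(\sum_{i=1}^nU_i\le0\right)\le(1-t^2)^{n/2}\le e^{-nt^2/2}.$$

The reason is that $\prod_i(1-tU_i)$ has mean at most $(1-t^2)^n$, yet is at least the square root of this number whenever the sign is wrong.

The computation is this short because the threshold, zero, is the midpoint of the range. Passing to the center of a ball would move the threshold, since a hypothesis can win on $V$ while its center loses. We therefore represent each ball by a pointwise *lower bound* on its losses. If any member of the ball wins, so does this lower bound, and the threshold stays at zero.

These ingredients are known individually. The inequality in Lemma 2.1 is the midpoint case of Hoeffding (1963, Theorem 1), and for $\pm1$ variables it is the classical bound on the error of a majority vote. The product is the wealth of a gambler who stakes a constant fraction (Kelly, 1956). Our AM–GM step appears in the proof of Proposition 1 of Orabona and Jun (2021), who credit Orabona and Pál (2016). One-sided envelopes go back to Wald (1949) and underlie bracketing arguments (van der Vaart, 1998, Section 19.2). Our contribution is to combine them so that the midpoint case alone proves the whole theorem.

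## 3. Generalization Guarantees for the Bilevel Problem

The following definition and assumption are those of Khodak et al. (2020). Let

$$F_T=\Big\{h_{w,c}:c\in\mathcal C,\ w\in\arg\min_{w'\in\mathcal W}\mathcal L_T(w',c)\Big\}$$

be the set of hypotheses feasible for (1), so that the solutions are the minimizers of $\ell_V$ over $F_T$. Let $N(F,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $F$ in the distance $\sup_x\rho(h(x),g(x))$.

**Definition 3.1** *The **version entropy** at scale $\varepsilon>0$ is $\Lambda(H,\varepsilon,T)=\log N(F_T,\varepsilon)$.*

**Assumption 3.1** *Some pair $(w^*,c^*)$ minimizes $\ell_{\mathcal D}(h_{w,c})$ and, with probability at least $1-\delta$ over $T$, some minimizer $w$ of $\mathcal L_T(\cdot,c^*)$ satisfies $\ell_{\mathcal D}(h_{w,c^*})\le\ell_{\mathcal D}(h_{w^*,c^*})+\varepsilon^*(|T|,\delta)$.*

To convert distances between predictions into differences between losses, set

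$$\omega(\varepsilon)=\sup\big\{|\ell(a,y)-\ell(b,y)|:\rho(a,b)\le\varepsilon,\ y\in\mathcal Y\big\}\le B.$$

**Theorem 3.1** *Under Assumption 3.1, with probability at least $1-2\delta$, every solution $\hat h$ of (1) satisfies*

$$\ell_{\mathcal D}(\hat h)\le\min_{h\in H}\ell_{\mathcal D}(h)+\varepsilon^*(|T|,\delta)+\inf_{\varepsilon>0}\left\{2\omega(\varepsilon)+B\sqrt{\frac2{|V|}\left(\Lambda(H,\varepsilon,T)+\log\frac1\delta\right)}\right\}.$$

### 3.1 Recovering the Original Bound

The scale $\varepsilon$ in (2) can be made meaningful either by normalizing the Lipschitz constant or by covering the losses instead of the predictions. Our argument handles both readings.

**Corollary 3.1** *In Theorem 3.1, the term $2\omega(\varepsilon)$ may be replaced by*

1. *$2L\varepsilon$, if $\ell$ is $L$-Lipschitz in its first argument;*
2. *$2\varepsilon$, for any bounded loss, if $\Lambda$ is computed from $L^\infty$-covers of the functions $(x,y)\mapsto\ell(h(x),y)$, $h\in F_T$.*

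*In particular, (2) holds in the first case whenever $L\le3/2$, and always in the second.*

Thus the factor $3B/2$ in (2) improves to $B$, and the failure probability from $3\delta$ to $2\delta$. The slightly sharper form of (2) in Khodak et al. (2020, Theorem A.2) also follows in both cases, with its term $B\sqrt{\log(1/\delta)/(2|V|)}$ removed.

### 3.2 Version Entropy and the Scale of the Loss

No proof can weaken the condition $L\le 3/2$.

**Proposition 3.1** *For every $L>3/2$ and $\delta\in(0,1/3)$, there is an instance with a bounded $L$-Lipschitz loss in which Assumption 3.1 holds but, with probability one, every solution of (1) violates (2). This is so whether or not the centers of a cover must lie in $F_T$.*

## 4. Conclusion

The version entropy bound follows from downward rounding, one application each of the AM–GM and Markov inequalities, and a union bound. The argument also makes explicit how the bound depends on the regularity of the loss. It does not address the size of the version entropy of deep networks, a question raised by Khodak et al. (2020).

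## Appendix A. Generalization Results

### A.1 Setting and Conventions

We work in the setting of Section 1.1 and write $n=|V|$, $V=(z_1,\dots,z_n)$, and $\ell_h(z)=\ell(h(x),y)$ for $z=(x,y)$. As usual, all functions and events are assumed measurable. The centers of a cover are maps $\mathcal X\to\mathcal Y'$, and the proofs apply whether or not they are required to lie in $F_T$.

### A.2 Main Result

**Proof of Lemma 2.1** For $u\in[-1,1]$, the weighted AM–GM inequality gives

$$1-tu=\frac{1+u}2(1-t)+\frac{1-u}2(1+t)\ \ge\ \sqrt{1-t^2}\left(\frac{1-t}{1+t}\right)^{u/2}.$$

So the positive variable $M=\prod_i(1-tU_i)$ is at least $(1-t^2)^{n/2}$ whenever $\sum_iU_i\le0$. By independence, $\mathbb EM\le(1-t^2)^n$. Markov's inequality gives the first claimed bound, and $1-t^2\le e^{-t^2}$ gives the second. ■

**Proof of Theorem 3.1** Condition on a training set for which some $h_0\in F_T$ has $\ell_{\mathcal D}(h_0)\le\min_H\ell_{\mathcal D}+\varepsilon^*(|T|,\delta)$. By Assumption 3.1 this excludes probability at most $\delta$, and $V$ remains an i.i.d. sample from $\mathcal D$.

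Fix $\varepsilon>0$ with $N=N(F_T,\varepsilon)<\infty$, and put

$$\eta=\omega(\varepsilon),\qquad t=\sqrt{\frac2n\log\frac N\delta},\qquad b(\varepsilon)=2\eta+Bt.$$

We claim that, with probability at least $1-\delta$, no solution has $\ell_{\mathcal D}(\hat h)-\ell_{\mathcal D}(h_0)>b(\varepsilon)$. Since risks lie in $[0,B]$, we may assume $t<1$.

Let $g_1,\dots,g_N$ be the centers of an $\varepsilon$-cover of $F_T$, chosen without reference to $V$. Round their losses down and compare with $h_0$:

$$u_j=\frac{\max\{\ell_{g_j}-\eta,\,0\}-\ell_{h_0}}{B}\in[-1,1].$$

Any $h$ in the $j$th ball has $|\ell_h-\ell_{g_j}|\le\eta$ and $\ell_h\ge0$, so pointwise

$$Bu_j\ \le\ \ell_h-\ell_{h_0}\ \le\ Bu_j+2\eta.\tag{3}$$

Suppose a solution $\hat h$ lies in the $j$th ball and has $\ell_{\mathcal D}(\hat h)-\ell_{\mathcal D}(h_0)>b(\varepsilon)$. The right side of (3) gives $\mathbb E_{\mathcal D}u_j>t$. Since $\ell_V(\hat h)\le\ell_V(h_0)$, the left side gives $\sum_iu_j(z_i)\le0$. By Lemma 2.1, such a solution exists with probability at most

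$$\sum_{j:\ \mathbb E_{\mathcal D}u_j>t}\Pr\left(\sum_{i=1}^nu_j(z_i)\le0\right)\le Ne^{-nt^2/2}=\delta,$$

which proves the claim.

Finally, $b$ does not depend on $V$. Choose scales with $b(\varepsilon_k)\downarrow\inf b$; if no finite cover exists, the bound is vacuous. The corresponding failure events are increasing, so their union has probability at most $\delta$. Outside it, every solution has $\ell_{\mathcal D}(\hat h)\le\ell_{\mathcal D}(h_0)+\inf b$. Adding the probability excluded at the start proves the theorem. ■

### A.3 Applications

**Proof of Corollary 3.1** In the first case, $\omega(\varepsilon)\le L\varepsilon$. In the second, take the centers of a cover of the loss functions and clip them to $[0,B]$, which preserves the cover. The proof above then applies with these functions in place of the $\ell_{g_j}$ and with $\eta=\varepsilon$. Bound (2) follows by comparing terms. ■

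**Proof of Proposition 3.1** Fix any $|T|\ge 1$. Since $L>3/2$, we can choose $n$ so large that

$$r=\frac3{2L}+\frac32\sqrt{\frac2n\log\frac1\delta}<1.$$

Put $k=|T|+n$, and choose an integer $m$ so large that $\gamma=k/m$ satisfies $1-2\gamma>r$.

Let $\mathcal X=\{1,\dots,m\}$ carry the uniform distribution, and let $\mathcal Y=\{0\}$, $\mathcal Y'=[0,1/L]$, and $\ell(a,0)=La$, so that $B=1$. Let $\mathcal W$ consist of the vectors in $\{0,1/L\}^m$ with at most $k$ zeros, and let $\mathcal L_T$ be the empirical risk on $T$. Take three configurations:

$$h_{w,1}(x)=\frac\gamma L,\qquad h_{w,2}(x)=\frac1{2L},\qquad h_{w,3}(x)=w_x.$$

Their risks are $\gamma$, $1/2$, and at least $1-\gamma$. The first is optimal and does not depend on $w$, so Assumption 3.1 holds with $\varepsilon^*=0$. The second belongs to $F_T$ and lies within $1/(2L)$ of every hypothesis, so $\Lambda(H,\varepsilon,T)=0$ for all $\varepsilon>1/(2L)$. Hence (2) would bound the excess risk by $r$.

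However, some $w\in\mathcal W$ vanishes at every input in $T$ and $V$, and then $h_{w,3}$ has zero training and validation loss. The first two configurations have positive validation loss, so every solution of (1) uses the third. Its excess risk is therefore at least $1-2\gamma>r$. ■
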